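# Cartel Prices by Unanimity: Least Squares Pricing and the Number of Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Williams show that two myopic firms which estimate each other's reaction functions can move from Nash to cartel prices without colluding. We ask how far this extends to $n\ge3$ identical firms with linear demand. The firms use constant gain least squares, start at the Nash equilibrium, and experiment independently. The gain $\lambda$ and the experimentation variance $\sigma^2$ vanish with $\sigma^4\ll\lambda\ll\sigma^2$. For each fixed $n$, with probability tending to one, the first departure from Nash is a jump by all firms to the full cartel price. We then let $n$ grow. The probability of a jump within $T_n$ units of rescaled time, where $1\le T_n\le e^{o(n)}$, is $\rho^{n+o(n)}$, with $\rho\approx0.610$ for all demand parameters. The rescaled waiting time is at least exponential in $n$, and its limit law has infinite mean already for three firms.

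## 1. Introduction

In December 2023 the United States antitrust agencies issued new Merger Guidelines. Among the main signs that a merger raises the risk of coordination, they list high concentration and the loss of a maverick firm. Both tests have their roots in theories of how firms reach and enforce an understanding. It is not obvious that they apply to pricing algorithms which have no understanding to enforce.

Cho and Williams (2024), building on earlier work of Williams, give a leading example of such algorithms. Each of two myopic firms regresses its rival's price on its own, best responds to the estimate, and adds independent noise. The Nash equilibrium is locally stable, yet prices repeatedly escape to nearly the cartel level. Their formal analysis covers only duopoly. A footnote asserts that the episodes disappear as firms are added, without a proof or a rate.

This could happen in three ways. The price increases could become smaller, they could involve only part of the market, or they could become rarer. We show that only the third occurs, for the first escape of identical firms in the limit $\sigma^4\ll\lambda\ll\sigma^2\to0$.

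1. For every fixed $n\ge3$, the first escape takes all firms to the full cartel price.
2. As $n$ then grows, the probability of an escape within $T_n$ rescaled time units, $1\le T_n\le e^{o(n)}$, is $\rho^{n+o(n)}$. Here
$$\rho=\max_{t\in\mathbb R}\Phi(t)e^{-t^2/2}\approx0.610,$$
and $\Phi$ is the standard normal distribution function. With probability tending to one, the wait exceeds $1.63^n$ units.
3. For every $n\ge3$, the limit law of the rescaled wait has infinite mean.

These results come from an effect that a duopoly does not display: each firm has a veto. A firm with a negative estimated slope cuts its price while its rivals raise theirs. The data confirm its belief, and its cuts grow faster than their increases. However many rivals it has, it undoes their escape.

The closest earlier work on many firms studies sellers who omit rivals' prices from a demand regression, following Cooper, Homem-de-Mello, and Kleywegt (2015). Without demand shocks, this is equivalent to estimating a reaction function. Baek, Farias, and Wu (2026) analyze a deterministic fluid limit with any number of firms. They prove that prices end above Nash if all firms initially want to adjust in the same direction, and that symmetric starts can lead to the monopoly price. Their common-direction condition is the nearest precedent for our unanimity result. In their limit, however, a market that starts at Nash stays there. We show that a common direction arises from independent noise, that it is necessary for an escape, and how unlikely it is.

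Wu and Zeevi (2026) and Light and Wang (2026) give conditions on experimentation under which related algorithms converge to Nash. Calvano et al. (2020) and Bichler, Durmann, and Oberlechner (2024) find in simulations of other algorithms that prices fall as firms are added. We know of no earlier rate in $n$ for escapes from Nash under least squares learning.

Escapes are usually studied by large deviations, with $\lambda\to0$ at fixed $\sigma$ (Cho, Williams, and Sargent, 2002; Williams, 2019). We take a joint limit and use a diffusion, an approach advocated by Kolyuzhnov, Bogomolova, and Slobodyan (2014). Its drift belongs to an integrable family studied by Petrera and Suris (2013). Our use of Lyapunov functions region by region is standard in work on explosion, such as Birrell, Herzog, and Wehr (2012). The constant $\rho$ is also known. It is the exponential base of the probability that a given configuration is locally optimal in the Sherrington–Kirkpatrick spin glass (Tanaka and Edwards, 1980; Addario-Berry et al., 2019). Our contribution is to show that this static probability governs the learning dynamics.

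Sections 2 and 3 describe the market and the algorithm. Section 4 explains the mechanism, Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2. Baseline Model and Specification

### 2.1 Basic Setup

There are $n\ge3$ firms with zero costs. Firm $i$ faces demand
$$A-Bp_i+C\bar p_{-i},\qquad A>0,\quad B>C>0,$$
where $\bar p_{-i}$ is the average of the other prices. The Nash and cartel prices are
$$p^N=\frac{A}{2B-C},\qquad p^C=\frac{A}{2(B-C)}.$$
Neither depends on $n$, so any effect of the number of firms comes from learning.

### 2.2 Model Specification

Every firm uses the linear reaction specification, called $\mathcal M^1$ by Cho and Williams. As in their Section 6, the specification is held fixed. Firm $i$ believes that $\bar p_{-i}=\alpha_{0i}+\alpha_{1i}p_i$, and its best response is
$$b(\alpha_i)=\frac{A+C\alpha_{0i}}{2(B-C\alpha_{1i})}.$$
Any convention may be used when $C\alpha_{1i}\ge B$. Running a separate regression for each rival would give the same prices.

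## 3. Dynamics of the Algorithm

### 3.1 Layout

Prices are $p_{i,t}=b(\alpha_{i,t-1})+\sigma\xi_{i,t}$. The shocks $\xi_{i,t}$ are i.i.d. across firms and periods, with mean zero, variance one, and all moments finite. With $z_{i,t}=(1,p_{i,t})'$, beliefs follow
$$
\begin{aligned}
\alpha_{i,t}&=\alpha_{i,t-1}+\lambda R_{i,t-1}^{-1}z_{i,t}\,(\bar p_{-i,t}-z_{i,t}'\alpha_{i,t-1}),\\
R_{i,t}&=R_{i,t-1}+\lambda\,(z_{i,t}z_{i,t}'-R_{i,t-1}).
\end{aligned}\tag{1}
$$
All firms start at the Nash self-confirming equilibrium:
$$\alpha_{i,0}=(p^N,0)',\qquad R_{i,0}=\begin{pmatrix}1&p^N\\p^N&(p^N)^2+\sigma^2\end{pmatrix}.$$
The firms are myopic, do not communicate, and share no source of randomness.

### 3.2 Scaling

**Assumption 3.1.** As $\sigma\to0$, the gain satisfies $\lambda/\sigma^4\to\infty$ and $\lambda/\sigma^2\to0$.

An example is $\lambda=\sigma^3$. Define
$$k=\frac{Cp^N}{2B},\qquad u=\Big(\frac{\lambda\sigma^2}{k^2}\Big)^{1/3},\qquad H=(n-1)\Big(\frac{\sigma}{k\lambda}\Big)^{4/3}.$$
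We measure slopes in units of $u$ and time in units of $H$ periods. For fixed $n$, Assumption 3.1 gives $1\ll H\ll1/\lambda$.

## 4. Illustration and Motivation

Near Nash, a firm with slope estimate $\alpha_{1i}$ raises its price by about $k\alpha_{1i}$. Its estimate then moves with the product of its own price deviation and that of its rivals. Appendix C shows that the rescaled slopes converge to the solution of
$$dX_i=X_i(S-X_i)\,dt+dM_i,\qquad S=\sum_jX_j.\tag{2}$$
Here $M$ is a Brownian motion with covariance $\Sigma$, where $\Sigma_{ii}=1$ and $\Sigma_{ij}=1/(n-1)$ for $i\neq j$. The correlation arises because the product $\xi_i\xi_j$ enters the regressions of both $i$ and $j$. An escape corresponds to an explosion of (2).

Without noise, (2) has an explicit solution from any starting point $x$:
$$X_i(t)=x_i\prod_{j\ne i}\big(1+s(t)x_j\big),\qquad \dot s=\prod_j(1+sx_j),\quad s(0)=0.$$
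If every $x_j$ is positive, $s$ explodes and all the ratios $X_i/X_j$ tend to one. If even one $x_j$ is negative, $s$ cannot pass $1/|x_j|$ and the solution stays bounded. This is the veto.

When there is exactly one dissenter, the other slopes return to zero and the dissenter is left with a negative slope, which can be very large. We call such a firm a maverick.

Noise raises two questions. A maverick might block escapes forever, so we must show that its slope eventually returns. Mavericks also make the other firms' slopes fluctuate rapidly, so we must show that this does not produce too many chances at unanimity.

## 5. Analysis

### 5.1 The Destination of the First Escape

Let $\zeta$ be the explosion time of (2). We write $\zeta_n$ for this time when $X(0)=0$.

**Proposition 5.1.** *Let $n\ge3$. From every starting point, almost surely $\zeta<\infty$ and, as $t\uparrow\zeta$,*
$$\min_iX_i(t)\to+\infty,\qquad \frac{\max_iX_i(t)}{\min_iX_i(t)}\to1.$$

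Fix $0<\delta<(p^C-p^N)/2$. Let $\tau^{\rm out}$ be the first period in which some price differs from $p^N$ by more than $\delta$. Given $\kappa>0$, let $\tau^C$ be the first period $t$ such that all prices are within $\delta$ of $p^C$ throughout $[t,t+\kappa/\lambda]$.

**Theorem 5.2.** *Fix $n\ge3$ and $\delta$. There is $\kappa>0$ such that, under Assumption 3.1,*
$$\big(\tau^{\rm out}/H,\ \tau^C/H\big)\Rightarrow(\zeta_n,\zeta_n).$$

On the time scale $H$, the first departure of any firm from Nash thus coincides with the arrival of every firm at the cartel price. The ensuing spell of cartel prices is much longer than the wait, because $H\ll1/\lambda$.

### 5.2 The Number of Firms

Our main result gives the cost of unanimity.

**Theorem 5.3.**

*(a) There is a sequence $\rho_n\to\rho$ such that $\mathsf P(\zeta_n\le T)\le(1+T)\rho_n^{\,n}$ for all $T\ge0$.*

*(b) $\liminf_{n\to\infty}\mathsf P(\zeta_n<n^{-1/2})^{1/n}\ge\rho$.*

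Combining the two theorems gives a statement about the market itself.

**Corollary 5.4.** *Under Assumption 3.1, if $T_n\ge1$ and $\log T_n=o(n)$, then*
$$\lim_{n\to\infty}\ \liminf_{\sigma\to0}\mathsf P(\tau^C\le T_nH)^{1/n}=\lim_{n\to\infty}\ \limsup_{\sigma\to0}\mathsf P(\tau^{\rm out}\le T_nH)^{1/n}=\rho.$$
*Moreover, for each $1<r<1/\rho\approx1.639$,*
$$\lim_{n\to\infty}\ \liminf_{\sigma\to0}\mathsf P(\tau^{\rm out}>r^nH)=1.$$

The demand parameters affect the time unit but not the exponent. Independent signs would give the base $1/2$. The weak correlation in $\Sigma$ raises it to $\rho$.

### 5.3 The Delay Caused by Mavericks

With two firms, (2) reduces to the scalar equation $dX=X^2dt+dM$, whose explosion time is well known to have a finite mean. A third firm changes this.

**Proposition 5.5.** *For every $n\ge3$ and $\varepsilon>0$, we have $\mathsf P(\zeta_n>t)\ge t^{-1/4-\varepsilon}$ for all large $t$. In particular, $\mathsf E\zeta_n=\infty$.*

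Intuitively, the size of a maverick's slope behaves like a Bessel process of dimension $3/2$, whatever the value of $n$. Such a process returns to zero, but slowly.

## 6. Conclusion

In the limit we study, the mechanism of Cho and Williams delivers the full cartel price with any number of identical firms. Entry protects consumers by delaying the first episode, at least exponentially. Concentration and mavericks therefore matter even when firms have nothing to enforce.

Our results have limits. They concern the first escape from Nash, and they let $n$ grow only after $\lambda$ and $\sigma$ vanish. They do not cover heterogeneous firms, model averaging, or the large deviation regime $\lambda\ll\sigma^4$. The exponent is exact for subexponential horizons, but for the typical waiting time we prove only a lower bound.

## Appendix A. The Limit Diffusion

In this appendix $n\ge3$ is fixed, and the positive constants $K$ and $c$ may depend on it. Vector inequalities are coordinatewise. The generator of (2) is $\mathcal L=\mathcal L_1+\mathcal L_2$, where
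$$\mathcal L_1=\sum_ix_i(S-x_i)\partial_i,\qquad\mathcal L_2=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j.$$
The eigenvalues of $\Sigma$ are $2$ and $(n-2)/(n-1)$, so the diffusion is nondegenerate. It therefore leaves every bounded set almost surely. By Girsanov's theorem, it also reaches any given open ball with a probability that is bounded below on bounded sets of starting points.

### A.1 Preliminaries

Let $X(0)=x$. Integrating (2) from the last zero of $X_i$, or from time zero, and using Gronwall's inequality gives
$$|X_i(t)|\le\Big(|x_i|+2\sup_{s\le t}|M_i(s)|\Big)\exp\int_0^t\sum_jX_j^+\,ds.\tag{3}$$
Define
$$\Gamma(t)=\exp\int_0^tS\,ds,\qquad Y=X/\Gamma,\qquad a(t)=\int_0^t\Gamma^{-2}ds.$$
The local martingale $\int\Gamma^{-1}dM$ has bracket $a(t)\Sigma$. By the Dambis–Dubins–Schwarz theorem it equals $W(a(t))$, where $W$ is a Brownian motion with covariance $\Sigma$, possibly on an enlarged space. Hence
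$$Y_i(t)=x_i+W_i(a(t))-\int_0^t\Gamma Y_i^2\,ds\ \le\ x_i+W_i(a(t)).\tag{4}$$
All firms share the clock $a$. The next lemma is the stochastic form of the veto.

**Lemma A.1.** *Almost surely on $\{a(\zeta)<\infty\}$, we have $Y(t)\to0$ as $t\uparrow\zeta$, and hence $x+W(a(\zeta))\ge0$.*

*Proof.* On this event $W(a(t))$ converges. So each $Y_i$ is bounded above and converges in $[-\infty,\infty)$.

We claim that $\int_0^\zeta\Gamma=\infty$. If $\zeta=\infty$, this follows from $\Gamma+\Gamma^{-2}\ge1$. If $\zeta<\infty$ and $\int_0^\zeta\Gamma<\infty$, then $\int_0^\zeta X_j^+<\infty$ for all $j$, and (3) contradicts explosion.

A finite nonzero limit of $Y_i$ would now make $J=\int\Gamma Y_i^2$ diverge, contradicting (4). If $Y_i\to-\infty$, then eventually $\dot J\ge\Gamma J^2/4$, which forces $\int_0^\zeta\Gamma<\infty$. ∎

### A.2 Dynamics with a Maverick

For $x_1<0$ and $j\ge2$, let $r_j=x_j/|x_1|$. Define
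$$L=|x_1|\prod_{j\ge2}(1+r_j),\qquad U=\sum_{j\ge2}r_j^4,\qquad\mathcal A=\{x_1<0,\ \max_j|r_j|<\gamma,\ L>L_0\}.$$

**Lemma A.2.** *Fix $p\in(1/2,1)$. There are $\gamma\in(0,1/2)$ and $L_0\ge4/\gamma^4$ such that on $\mathcal A$,*
$$\mathcal LL^{1/4}\le0,\qquad\mathcal L(U-1/L)\le0,\qquad\mathcal L\big[L^p(1-U/\gamma^4)\big]\ge0.$$
*From any $x\in\mathcal A$, the process almost surely leaves $\mathcal A$ before $\zeta$. If $U(x)\le\gamma^4/4$, it leaves through $\{L=L_0\}$ with probability at least $1/2$.*

*Proof.* We have
$$\mathcal L_1\log|x_1|=\sum_{j\ge2}x_j,\qquad\mathcal L_1r_j=-|x_1|r_j(1+r_j).$$
So $\mathcal L_1L=0$, and $\mathcal L_1U\le-2|x_1|U$ on $\mathcal A$.

Next write $\log L=\sum_{j\ge2}\log(x_j-x_1)-(n-2)\log|x_1|$. On the axis where all $r_j=0$,
$$\mathcal L_2\log L=-\frac{n-2}{2L^2},\qquad(\nabla\log L)'\,\Sigma\,\nabla\log L=\frac{2(n-2)}{L^2}.$$
For any exponent $\theta$, it follows that on the axis
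$$\mathcal LL^\theta=(n-2)\,\theta\,(\theta-\tfrac12)\,L^{\theta-2}.$$
The function $\mathcal LL^\theta$ is continuous and homogeneous of degree $\theta-2$. So for small $\gamma$ we have, on $\mathcal A$,
$$\mathcal LL^{1/4}\le0,\qquad \mathcal LL^{-1}\ge cL^{-3},\qquad \mathcal LL^p\ge cL^{p-2}.$$
For $\theta\in\{0,p\}$, the function $\mathcal L_2(L^\theta U)$ is homogeneous of degree $\theta-2$ and vanishes to second order on the axis. Thus
$$\mathcal L(L^\theta U)\le L^\theta\big(-2|x_1|U+K\sqrt U/x_1^2\big)\le K'L^{\theta-5}.$$
Taking $L_0$ large gives the three inequalities.

Until exit, $L^{1/4}$ is a nonnegative local supermartingale. So $X$ stays bounded while in $\mathcal A$, and it must exit before $\zeta$. At exit either $L=L_0$ or $U\ge\gamma^4$. Optional stopping for the bounded supermartingale $U-1/L$ bounds the probability of the latter by $(U(x)+1/L_0)/\gamma^4$. ∎

### A.3 Proof of Proposition 5.1

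Let $\mathcal E$ be the event in the proposition, and let $\psi(x)=\mathsf P_x(\mathcal E)$. It suffices to show that $\inf\psi>0$. Indeed, along the exit times from growing balls, $\psi(X)\to1_{\mathcal E}$ by Lévy's zero-one law.

**Step 1: A region where signs persist.** Let
$$\mathcal C=\{S>0,\ \min_ix_i>-S/(20n)\},\qquad Z=\sum_ix_i^{-2},\qquad F=Z/S.$$
On $\mathcal C$ we have $\|x\|_1\le1.1S$, so $\mathcal L_1S=S^2-\sum x_i^2\ge-0.21S^2$. Chebyshev's sum inequality gives $\sum1/|x_i|\le\|x\|_1Z/n$. Hence
$$\mathcal L_1Z=-2SZ+2\sum_i1/x_i\le-1.26\,SZ,\qquad\text{and so}\qquad\mathcal L_1F\le-Z.$$
Since $1/S\le1.1\sqrt Z$, we also have $|\mathcal L_2F|\le KZF$. So there is $F_0>0$ such that $\mathcal LF\le-Z/2$ on $\mathcal T=\mathcal C\cap\{F<F_0\}$.

Start in $\mathcal C$ with $F\le F_0/2$. Until $X$ leaves $\mathcal T$, the process $F+\frac12\int Z$ is a nonnegative local supermartingale. Hence $\int Z$ is finite over that interval, and with probability at least $1/2$, $F$ does not reach $F_0$ during it.

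Suppose that $X$ stays in $\mathcal T$ until $\zeta$. Then no coordinate changes sign, and $X$ never enters the negative orthant. The process $x+W$ almost surely does enter it, so (4) forces $a(\zeta)<\infty$. By Lemma A.1, $Y_i\to0$. Itô's formula gives
$$\log|Y_i(t)|=\log|x_i|-\int_0^tX_i\,ds+\int_0^t\frac{dM_i}{X_i}-\frac12\int_0^t\frac{ds}{X_i^2}.$$
The last two terms converge because $\int Z<\infty$. Therefore $\int_0^\zeta X_i=+\infty$, and in particular every $X_i$ is positive.

Up to a convergent process, $D=\log(X_i/X_j)$ equals $-\int X_j(e^D-1)\,ds$. Since $\int X_j=\infty$, it follows that $D\to0$. Similarly, $\log X_i$ equals $\int(S-X_i)\,ds$ up to a convergent process, and eventually $S-X_i\ge X_i$. So $X_i(t)$ is at least a positive multiple of $\exp\int_0^tX_i$. This gives $X_i\to\infty$ and $\zeta<\infty$, so $\mathcal E$ occurs.

We conclude that from $\mathcal C\cap\{F\le F_0/2\}$, with probability at least $1/2$, either $\mathcal E$ occurs or $X$ leaves $\mathcal C$. If also $x>0$, then $X$ cannot leave $\mathcal C$ before $F$ reaches $F_0$, so $\psi(x)\ge1/2$.

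**Step 2: Bounded sets.** The set $\{x>0,\ F<F_0/2\}$ contains a ball. So $\psi$ is bounded below on every bounded set.

**Step 3: The negative orthant.** Let $x\le0$ and $t_1=1/(16n)$. Consider the event $\sup_{t\le t_1}\|M\|_\infty\le1$.

While all coordinates are at most $4$, a positive coordinate has drift at most $16n$. Since its last zero it can have gained at most $3$. So $X\le4$ on $[0,t_1]$, and (3) rules out explosion there.

For $i\ne j$, let $z=\max(X_i-M_i,\,X_j-M_j)$. When $z\le-(8n+2)$, both coordinates have drift at least $(|z|-1)(|z|-1-4n)\ge z^2/4$. Hence $z(t_1)\ge-4/t_1=-64n$. At time $t_1$, at most one coordinate is therefore below $-65n$.

After relabeling firms, $X(t_1)$ lies either in a fixed bounded set or in $\mathcal A\cap\{U\le\gamma^4/4\}$. Lemma A.2 and Step 2 bound $\psi$ below on $\{x\le0\}$.

**Step 4: Outside $\mathcal C$.** Let $x\notin\mathcal C$ be nonzero, with $x_1=\min_ix_i=-r<0$. Then $S\le20nr$, so $\max_ix_i\le21nr$. Consider the event
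$$\sup_{s\le r^2}W_1(s)<r,\qquad W_j(r^2)<-21nr\ \text{ for all }j.$$
Its probability is positive and independent of $r$. On it, Lemma A.1 gives $a(\zeta)>r^2$, and (4) gives $X<0$ when $a=r^2$. Step 3 then applies.

**Step 5: Inside $\mathcal C$.** By Step 2 we may assume that $S_0=S(x)$ is large. Set $t_1=1/(10S_0)$ and choose signs $s_i$ with $s_ix_i\ge0$. For a constant $\Lambda$, consider the event
$$s_iM_i(t_1)\ge\Lambda\sqrt{t_1},\qquad\sup_{t\le t_1}|M_i|\le2\Lambda\sqrt{t_1}\qquad\text{for all }i.$$
Its probability is positive and independent of $S_0$.

The drift has $\ell^1$ norm at most $\|X\|_1^2$. So on this event $\|X-x\|_1\le S_0/2$ up to time $t_1$, and $h_i=S-X_i$ satisfies $|h_i|\le2S_0$. Variation of constants gives
$$X_i(t_1)=e^{\int_0^{t_1}h_i}x_i+M_i(t_1)+\int_0^{t_1}h_i(s)\,e^{\int_s^{t_1}h_i}M_i(s)\,ds.$$
The last term is at most $(e^{0.2}-1)\,2\Lambda\sqrt{t_1}<\Lambda\sqrt{t_1}/2$ in absolute value. Hence $|X_i(t_1)|\ge\Lambda\sqrt{t_1}/2$ for all $i$, and $F(X(t_1))\le80n/\Lambda^2$. Choose $\Lambda$ so that this is at most $F_0/2$. Steps 1 and 4 now bound $\psi(x)$ below. ∎

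### A.4 Proof of Proposition 5.5

Fix $p\in(1/2,1)$ and let $\Psi=L^p(1-U/\gamma^4)$. With positive probability, $X$ reaches a ball in $\mathcal A$ on which $\Psi\ge L_0^p+1$. Restart the process there.

On the boundary of $\mathcal A$ we have $\Psi\le L_0^p$. By Lemma A.2 and optional stopping, $L$ reaches a large level $\ell$ before $X$ leaves $\mathcal A$ with probability at least $\ell^{-p}$.

On $\mathcal A$, the gradient of $L$ is bounded and $|\mathcal LL|\le K/L$. Thus
$$\mathcal L\cosh(L/\sqrt t)\le(K'/t)\cosh(L/\sqrt t).$$
The probability of reaching $\ell=\sqrt t\log t$ within $\mathcal A$ by time $t$ is therefore $O(1/\cosh\log t)=O(1/t)$. Subtracting gives $\mathsf P(\zeta_n>t)\ge c(\sqrt t\log t)^{-p}$ for large $t$. Take $p$ close to $1/2$. ∎

## Appendix B. Proof of Theorem 5.3

In this appendix $n$ is large and constants do not depend on it.

### B.1 A Gaussian Estimate

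The following is a variant of Theorem 1 in Addario-Berry et al. (2019).

**Lemma B.1.** *Let $G\sim N(0,\Sigma)$. Then $\mathsf P(\min_iG_i\ge-2/\sqrt n)\le\rho^{n+o(n)}$. For each $0<\rho'<\rho$, there is $\varepsilon\in(0,1)$ such that $\mathsf P(G\in[\varepsilon,1/\varepsilon]^n)\ge(\rho')^n$ for large $n$.*

*Proof.* Let $q=n-1$. Write $G_i=\sqrt{1-1/q}\,\chi_i+\chi_0/\sqrt q$ with independent standard normals $\chi_0,\dots,\chi_n$. For an interval $I$,
$$\mathsf P(G\in I^n)=\sqrt{\frac q{2\pi}}\int e^{-qt^2/2}P_n(t)^n\,dt,\qquad P_n(t)=\mathsf P\big(\sqrt{1-1/q}\,\chi_1+t\in I\big).$$
For $I=[-2/\sqrt n,\infty)$, we have $P_n\to\Phi$ uniformly. The integrand is then at most $e^{-t^2/2}(\rho+o(1))^{n-2}$, which gives the first claim.

For $I=[\varepsilon,1/\varepsilon]$, restrict the integral to $|t-t^*|\le1/n$, where $t^*$ attains $\rho$. The $n$th root of the result tends to
$$e^{-(t^*)^2/2}\big[\Phi(t^*-\varepsilon)-\Phi(t^*-1/\varepsilon)\big],$$
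which exceeds $\rho'$ for small $\varepsilon$. ∎

### B.2 Proof of Part (a)

We divide the path into rounds, each of which offers only polynomially many chances at unanimity. Let $\mu(t)=\max_iX_i(t)$ and $\eta=n^{-2}$.

Round $0$ starts at the first time $t_0$ when $\mu=2\eta$. At the start $t_j$ of round $j$, set $\mu_j=\mu(t_j)$ and restart the representation (4), obtaining $\Gamma_j$, $a_j$, and $W^j$. The round ends when $a_j$ reaches $n\mu_j^2$, or at $\zeta$ if this does not happen earlier. If it ends before $\zeta$, the next round starts at the first time from then on when $\mu\ge2\eta$. By Proposition 5.1 that time is before $\zeta$.

Call round $j$ *bad* if it starts and one of the following holds:

- **(i)** $W^j_i(s)>(n^2-1)\mu_j$ for some $i$ and some $s\le n\mu_j^2$.
- **(ii)** $\|M(t_j+s)-M(t_j)\|_\infty>\eta/4$ for some $s\le n^{-7}$.
- **(iii)** $\min_iW_i^j(s)\ge-\mu_j$ for some $s\in[n\mu_j^2,\,2n^5\mu_j^2]$.

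Events (i) and (ii) have probability at most $e^{-cn^3}$. For (iii), rescale so that $\mu_j=1$. After the first $s$ as in (iii), all coordinates are at least $-2$ at the next multiple of $1/n$, with conditional probability at least $1/2$. There are at most $2n^6$ such multiples. By Lemma B.1, each round is bad with probability at most $\rho^{n+o(n)}$.

During a round that is not bad, (4) gives
$$\mu(t)\le n^2\mu_j\Gamma_j(t).\tag{5}$$

**Claim 1.** *If round $j$ is not bad and round $j+1$ starts, then $t_{j+1}-t_j\ge n^{-7}$.*

Suppose first that $\mu>\eta$ throughout the round. Then (5) gives $\dot a_j\le n^4\mu_j^2/\eta^2$, so the round lasts at least $\eta^2/n^3=n^{-7}$.

Otherwise, between $t_j$ and $t_{j+1}$ some coordinate climbs from $\eta$ to $2\eta$ while $\mu\le2\eta$. Its drift during the climb is at most $4n\eta^2$. As (ii) fails, it can gain at most $\eta/2+4n^{-6}\eta^2<\eta$ before time $t_j+n^{-7}$. This proves the claim.

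**Claim 2.** *If round $j$ ends at $\zeta$, then either it or its predecessor is bad.*

Suppose not. During round $j$, (5) gives
$$\frac{d\,\Gamma_j^{-3}}{da_j}=-\frac{3S}{\Gamma_j}\ge-3n^3\mu_j,\qquad\text{so}\qquad\Gamma_j^{-3}\ge1-3n^4\mu_j^3.$$
If $\mu_j=2\eta$, the last expression is at least $1/2$. Then $\mu$ is bounded during the round, contrary to Proposition 5.1.

Hence $\mu_j>2\eta$. This means that $j\ge1$ and that round $j$ began exactly when round $j-1$ ended. Applying (5) to round $j-1$,
$$a_{j-1}(\zeta)=n\mu_{j-1}^2+\frac{a_j(\zeta)}{\Gamma_{j-1}(t_j)^2}\in\big[n\mu_{j-1}^2,\ (n+n^5)\mu_{j-1}^2\big].$$
Lemma A.1 now shows that (iii) holds for round $j-1$, a contradiction.

By the two claims, $\zeta_n\le T$ implies that one of the first $1+\lfloor n^7T\rfloor$ rounds is bad. Therefore
$$\mathsf P(\zeta_n\le T)\le(1+n^7T)\,\rho^{n+o(n)},$$
where the $o(n)$ term does not depend on $T$. ∎

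### B.3 Proof of Part (b)

We construct an event on which the clock $a$ nearly stops just when all coordinates of $W$ are positive. Fix $\rho'<\rho$ and take $\varepsilon$ from Lemma B.1. Bars denote averages over all firms.

By the pigeonhole principle, there is a number $m\in[\varepsilon,1/\varepsilon]$, depending on $n$, for which the event
$$G\in[\varepsilon,1/\varepsilon]^n,\qquad|\bar G-m|\le1/n\tag{6}$$
has probability at least $\varepsilon(\rho')^n/n$. Set
$$\theta=\frac{2(1+n^{-1/4})}{3m},\qquad a_*=(\theta/n)^{2/3}.$$
For $s\in[0,1]$, write $W(a_*s)/\sqrt{a_*}=sG+V(s)$, where $V$ is a Brownian bridge independent of $G$. The average $\bar V$ has variance parameter $2/n$. Gaussian tail bounds show that, with probability tending to one,
$$\sup_s\|V\|_\infty\le\log n,\qquad\sup_s|\bar V|\le n^{-1/3},\qquad\sup_{s\ge1-n^{-1/4}}\|V\|_\infty\le\varepsilon/4.\tag{7}$$

Work on the events (6) and (7). Use $s=a(t)/a_*$ as time, and let $y=Y/\sqrt{a_*}$ and $h=\Gamma^{-3}$. Then (4) and the definition of $\Gamma$ give
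$$y_i=sG_i+V_i-J_i,\qquad J_i'=\frac\theta n\,\frac{y_i^2}h,\qquad h'=-3\theta\bar y,\qquad\frac{dt}{ds}=a_*h^{-2/3},$$
with $J_i(0)=0$ and $h(0)=1$.

Let $s^*$ be the first $s$ at which $h=n^{-6}$, or $\max_iJ_i=n^{-1/3}$, or $s=1$. Until then $X$ and $dt/ds$ are bounded, so $s^*$ is reached before explosion. On $[0,s^*]$ we have $|y_i|\le2\log n$ and $\bar y=ms+O(n^{-1/3})$. Hence
$$h(s)=1-(1+n^{-1/4})s^2+O(n^{-1/3}).\tag{8}$$
Moreover $h\ge1/2$ for $s\le1/2$, and $h'\le-1/2$ for $s\ge1/2$. It follows that
$$\int_0^{s^*}\frac{ds}h=O(\log n),\qquad\int_0^{s^*}h^{-2/3}ds=O(1).$$

So $J_i(s^*)=O(n^{-1}\log^3n)$, and the elapsed time is $O(n^{-2/3})$. Since $h>0$, (8) excludes $s^*=1$. Thus $h(s^*)=n^{-6}$, and (8) gives $s^*\ge1-n^{-1/4}$. At that moment $y_i\ge\varepsilon/2$, so
$$X_i\ge n^2\sqrt{a_*}\,\varepsilon/2\ge n\qquad\text{for all }i.$$

Finally, let $Q=\sum_i1/x_i$, which is now at most $1$. On $\{x>0,\ Q<4\}$,
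$$\mathcal LQ=n-SQ+\sum_ix_i^{-3}\le n-n^2+64\le-n^2/2.$$
So $Q$ reaches $4$ with probability at most $1/4$, and the expected time until this happens or $X$ explodes is at most $2/n^2$. With probability at least $1/2$, explosion therefore occurs within a further time $8/n^2$.

Altogether, $\mathsf P(\zeta_n<n^{-1/2})\ge\varepsilon(\rho')^n/(4n)$ for large $n$. Let $\rho'\uparrow\rho$. ∎

## Appendix C. Proof of Theorem 5.2

Now $n$ is fixed again. Let $\nu=\lambda/\sigma^2$. The definitions and Assumption 3.1 give
$$\frac1H=\frac{\nu k^2u}{n-1}=\frac{\lambda^2}{(n-1)u^2},\qquad\lambda\ll\sigma^2\ll u\ll\sigma,\qquad1\ll\frac1\nu\ll H\ll\frac1\lambda.$$

### C.1 One-Period Estimates

Describe the state of firm $i$ by
$$\beta_i=\alpha_{1i},\quad m_i=R_i(1,2)-p^N,\quad g_i=\alpha_{0i}+\beta_i(p^N+m_i)-p^N,\quad w_i=\det R_i/\sigma^2.$$
These start at $0$, $0$, $0$, and $1$. The next price deviation $\hat p_i=p_i-p^N$ is
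$$\hat p_i=d_i+\sigma\xi_i,\qquad d_i=\frac{C(p^N\beta_i+g_i-\beta_im_i)}{2(B-C\beta_i)}.$$
The forecast error is $e_i=\bar p_{-i}-p^N-g_i-\beta_i(\hat p_i-m_i)$. The recursion (1) is equivalent to
$$
\begin{aligned}
\Delta\beta_i&=\nu(\hat p_i-m_i)e_i/w_i,&\Delta m_i&=\lambda(\hat p_i-m_i),\\
\Delta g_i&=\lambda e_i+(\beta_i+\Delta\beta_i)\Delta m_i,\qquad&w_i+\Delta w_i&=(1-\lambda)\big(w_i+\nu(\hat p_i-m_i)^2\big).
\end{aligned}\tag{9}
$$

Suppose that for some $v\in[u,1]$ and $\theta\le1/2$, every firm satisfies
$$|\beta_i|\le v,\qquad|m_i|,|g_i|\le\theta v,\qquad|w_i-1|\le\theta.\tag{10}$$
Then $d_i=k\beta_i+O(\theta v+v^2)$. Taking conditional moments in (9) gives
$$
\begin{aligned}
&\mathsf E\Delta\beta_i=\nu k^2\beta_i\bar\beta_{-i}+O\big(\nu v^2(\theta+v+\sigma^2/v)\big),\\
&\Delta\beta_i-\mathsf E\Delta\beta_i=\lambda\xi_i\bar\xi_{-i}/w_i+O(\nu\sigma v)\quad\text{in }L^4,\\
&|\mathsf E\Delta m_i|+|\mathsf E\Delta g_i|=O(\lambda v),\qquad\operatorname{Var}\Delta m_i+\operatorname{Var}\Delta g_i=O(\lambda^2\sigma^2),\\
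&\mathsf E|\Delta w_i|=O(\lambda+\nu v^2).
\end{aligned}\tag{11}
$$

### C.2 The Diffusion Stage

Take $v$ to be a fixed multiple of $u$, and stop the process when (10) fails. Over $O(H)$ periods, (11) and Doob's inequality show that, uniformly in probability,
$$m_i,\ g_i=O(\lambda Hu+\sigma u)=o(u),\qquad w_i-1=O(\lambda H+u)=o(1).$$
We may therefore let $\theta\to0$ slowly.

The increments of $\beta/u$ then have conditional means and covariances which, multiplied by $H$, converge uniformly to the coefficients of (2). Their fourth moments are $O(H^{-2})$. These are the hypotheses of the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1), applied with localization. So $\beta_{\lfloor Ht\rfloor}/u$ converges weakly to $X$ up to exit from bounded sets.

For $\Lambda>1$, let $\tau_\Lambda$ and $\zeta_\Lambda$ be the entrance times of $\beta/u$ and $X$ into
$$\{x:\ \min_ix_i>\Lambda,\ \max_ix_i<2\min_ix_i\}.$$
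By Proposition 5.1, $\zeta_\Lambda<\zeta_n$, and $\zeta_\Lambda\to\zeta_n$ as $\Lambda\to\infty$. The set is open and convex and $X$ is nondegenerate, so $X$ enters it as soon as it touches its closure. Hence $\tau_\Lambda/H\Rightarrow\zeta_\Lambda$. Up to $\tau_\Lambda$ we have, in probability, $\beta=O(u)$, $m,g=o(u)$, and $w_i\to1$.

### C.3 The Growth Stage

Let $\varphi$ be the flow of (2) without noise, and let $t_1=1/(9n)$. Start the flow in the compact set $\mathcal D=\{\min_i x_i=1,\ \max_i x_i\le2\}$. Up to time $t_1$ it stays in $[1,3]^n$. Each coordinate grows at rate at least $2$, and $\log(x_i/x_j)$ has derivative $x_j-x_i$.

So there is $\gamma\in(0,1)$ such that every $y$ within sup-distance $\gamma$ of $\varphi_{t_1}(\mathcal D)$ satisfies
$$1+t_1\le\min_i y_i\le4,\qquad\max_i y_i\le2\min_i y_i.$$

Fix a small $\theta$, and take $0<\eta\le\theta$. Starting at $\tau_\Lambda$, divide time into blocks. A block begins in a state with
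$$v=\min_i\beta_i\in[\Lambda u,\eta),\qquad\beta/v\in\mathcal D,\qquad|m_i|,|g_i|\le\theta v/2.\tag{12}$$
It lasts $\lceil t_1Hu/v\rceil=O(1/(\nu v))$ periods. We stop if (10), with $4v$ in place of $v$, fails.

By (11), the martingale parts of $\beta/v$, $m/v$, and $g/v$ have variance $O((u/v)^3+\lambda/v)$ over the block. By Doob's inequality, they stay below $t_1\theta/4$ in absolute value except with a probability of the same order.

When they do, Gronwall's inequality keeps $\beta/v$ within $O(\theta+\sigma^2/u+\nu)$ of the flow. This is less than $\gamma$ for small $\theta$ and $\sigma$. Also $m_i$ and $g_i$ change by at most $O(\sigma^2)+t_1\theta v/4\le t_1\theta v/2$. So unless the condition on $w$ fails, the block ends with a new minimum $v'\ge(1+t_1)v$, and with the last two conditions in (12) holding for $v'$.

The values of $v$ grow geometrically between $\Lambda u$ and $\eta$. The exceptional probabilities therefore sum to $O(\Lambda^{-3})+o(1)$. The expected total variation of $w_i$ over all blocks is of order $\sum(\sigma^2/v+v)=O(\eta)+o(1)$. By Markov's inequality, the condition on $w$ fails with probability $O(\eta)+o(1)$.

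Thus, with probability $1-O(\Lambda^{-3}+\eta)-o(1)$, within $O(H/\Lambda)$ periods of $\tau_\Lambda$ we reach
$$\eta\le\beta_i\le8\eta,\qquad w_i\le2\qquad\text{for all }i.\tag{13}$$
The implied constants do not depend on $\Lambda$ or $\eta$.

### C.4 Arrival at the Cartel Price

Let
$$f(\beta)=\frac{Cp^N\beta}{2(B-C\beta)}.$$
On $[0,B/C)$ this function is increasing, with $f(\beta)\ge k\beta$ and $f(1)=p^C-p^N$. Choose $\delta_1\in(0,1/2)$ so that $1+\delta_1<B/C$, and so that $|f(\beta)-f(1)|\le\delta/2$ whenever $|\beta-1|\le\delta_1$.

With probability tending to one, $\sigma|\xi_{i,t}|\le\sqrt\sigma$ for all $i$ and all $t\le1/\lambda$. Work on this event. For $t\le1/\lambda$ we have $w_i\ge(1-\lambda)^t\ge1/4$.

As long as $\|\beta\|_\infty\le1+\delta_1$ and $\lambda t$ is below a small constant, induction in (9) gives $|m_i|+|g_i|=O(\lambda t)$. Writing $\omega=\lambda t+\sqrt\sigma$, we obtain $\hat p_i=f(\beta_i)+O(\omega)$ and
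$$\Delta\beta_i=s_i\Big[\frac1{n-1}\sum_{j\ne i}f(\beta_j)-\beta_if(\beta_i)+O(\omega)\Big],\qquad s_i=\frac{\nu(\hat p_i-m_i)}{w_i}.$$

Suppose that all slopes lie in $[\ell,1+\delta_1]$, where $0<\ell\le1-\delta_1$, and that $\omega\le c\ell\delta_1$ for a small constant $c$. Then $\nu k\ell/(2w_i)\le s_i\le K\nu$. Since $\nu\to0$, the map $y\mapsto y-s_iyf(y)$ is increasing on $[0,1+\delta_1]$. Therefore
$$\ell+s_i\big[(1-\ell)f(\ell)-O(\omega)\big]\le\beta_i+\Delta\beta_i\le1+\delta_1-s_i\big[\delta_1f(1+\delta_1)-O(\omega)\big].$$
The upper bound $1+\delta_1$ is preserved. The lower bound rises by at least $\nu k^2\ell^2\delta_1/(4\max_iw_i)$.

Apply this from the state (13), starting with $\ell=\eta$. After $j$ further periods $w_i\le2+K\nu j$, so the sum of the increases grows like $\log(1+\nu j)$. The lower bound thus reaches $1-\delta_1$ within $O(1/\nu)=o(H)$ periods, with a constant that depends on $\eta$. During this time $t=O(H)$ in probability, so $\omega\to0$ as required.

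From then on take $\ell=1-\delta_1$. There is $\kappa>0$, independent of $\Lambda$ and $\eta$, such that until period $2\kappa/\lambda$ all slopes stay within $\delta_1$ of one and all prices stay within $\delta$ of $p^C$.

Before $\tau_\Lambda$, all prices are $p^N+o(1)$ in probability. Hence, with probability $1-O(\Lambda^{-3}+\eta)-o(1)$,
$$\tau_\Lambda\le\tau^{\rm out}\le\tau^C\le\tau_\Lambda+O(H/\Lambda)+o(H).$$
Let $\sigma\to0$, and then let $\Lambda\to\infty$ and $\eta\to0$. ∎
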